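# On the Price of Source Anonymity in Quantum Detection and Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Detection and estimation from anonymous, heterogeneous quantum sources are studied. Each of $n$ independent sources emits one of $K$ full-rank states. The group sizes are known, the systems arrive in an unknown order, and any joint measurement is allowed. For detection, we determine the whole region of error exponents, including the Chernoff and Stein exponents. The answer is a single-copy formula: an optimization over polynomial curves of matrices through the identity. The direct quantum analogue of the classical formula is false, and can be too large by an arbitrary factor. For estimation, we determine the quantum Fisher information up to a bounded remainder, and the exact local minimax mean squared error for any number of parameters.**

## I. Introduction

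A decision maker who collects data from many different sources often cannot tell which source produced which sample. Chen and Wang asked what this ignorance costs. For classical samples they found the error exponents of binary detection [2]. They then studied the Fisher information through the curvature of the Stein exponent, and left open whether the resulting Cramér–Rao bound is tight [1]. Both works rely on the method of types: the probability of a histogram is governed by the best way of splitting it among the groups.

In this work the sources are quantum sensors, which hand over their systems unmeasured. The decision maker then holds an average of exponentially many product states that need not commute. There is no histogram to split, and we will see that splitting the average state gives the wrong answer.

The results come in two parts. The first concerns detection. We find the optimal trade-off between the two error exponents, although both hypotheses are composite and neither is i.i.d. We also show that the Stein exponent has a strong converse and depends on the null hypothesis only through its average state. The second part concerns estimation. One covariance form determines the Fisher information, the curvature of the Stein exponent, and the attainable mean squared error (MSE). For commuting states, this corrects the constant stated in [1] and shows that the corrected bound is tight in the local minimax sense.

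For detection, we regard a test as a splitting of the identity operator into two pieces, each small under one hypothesis. Cauchy's formula turns any analytic curve of matrices into such a splitting. If no good curve exists, a polynomial separates the identity from the matrices that are small under either hypothesis, and the powers of this polynomial rule out all good tests. For estimation, we show that the one-body components of a permutation-invariant observable nearly agree across the groups.

### Related works

Classical permutation mixtures are compared with i.i.d. mixtures in [4]. For two classical groups, Shvets [3] identified the within-group covariance as the correct local geometry in shuffle privacy.

The quantum error exponents of two i.i.d. hypotheses are known [5]–[7]. Composite quantum hypotheses can be strictly harder to distinguish than their worst pair [8], [9]. General theorems express their exponents as regularized divergences, that is, as limits over arbitrarily many copies [8], [10]–[12]. A multi-letter expression also appears in the related problem of zero-rate distributed testing [13]. Our estimation bound is the anonymous counterpart of the Holevo bound [14], whose i.i.d. theory is presented in [15].

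Several tools are borrowed. Comparing an error probability with a quadratic expression goes back to Nussbaum and Szkoła (see [7]), and the link between quantum divergences and interpolation of norms appears in [16]. Lemma 4.3 is an instance of the principle that submultiplicative norms on polynomials are asymptotically sup-norms [17]. Polynomials like the one in Lemma 4.4 appear in [18]. Section V uses Hoeffding's decomposition [19] and Holevo's ancilla construction [14].

## II. Problem Formulation and Preliminaries

### A. Problem formulation

Let $M_d$ be the space of complex $d\times d$ matrices, with Frobenius norm $\|\cdot\|_F$. There are $K$ groups, and each of the $n_k$ sources in group $k$ emits the state $\rho_{k;\theta}\in M_d$. Throughout, $K$ and $d$ are fixed, $n_k/n\to\alpha_k>0$, and all states are positive definite. We write $\lambda>0$ for a lower bound on their eigenvalues at the parameter values under consideration. Set

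$$\boldsymbol\rho_\theta\triangleq\rho_{1;\theta}^{\otimes n_1}\otimes\cdots\otimes\rho_{K;\theta}^{\otimes n_K},\qquad \bar\rho_\theta\triangleq\sum_k\alpha_k\rho_{k;\theta}.$$

The decision maker receives $U_\pi\boldsymbol\rho_\theta U_\pi^\dagger$, where $U_\pi$ permutes the systems. All errors are measured under the worst permutation $\pi\in\mathcal S_n$.

Call an operator *symmetric* if it commutes with every $U_\pi$. The symmetric operators form the space $\mathcal A_n=\operatorname{span}\{X^{\otimes n}:X\in M_d\}$. As in [1], [2], averaging a measurement over permutations cannot increase a worst-case error. So we may use symmetric measurements, or equivalently replace the received state by

$$\tilde\rho_\theta\triangleq\frac1{n!}\sum_\pi U_\pi\boldsymbol\rho_\theta U_\pi^\dagger .$$

Note that $\operatorname{tr}\tilde\rho_\theta Y=\operatorname{tr}\boldsymbol\rho_\theta Y$ for $Y\in\mathcal A_n$.

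In *detection*, the states are $\rho_k$ under the null hypothesis and $\sigma_k$ under the alternative. A test $0\preceq T\preceq I$ has errors $\operatorname{tr}\tilde\rho T$ and $\operatorname{tr}\tilde\sigma(I-T)$. Define

$$\mathsf P_n(\gamma)\triangleq\min_T\big[\operatorname{tr}\tilde\rho T+e^{n\gamma}\operatorname{tr}\tilde\sigma(I-T)\big],\qquad \beta_n(\epsilon)\triangleq\min_{T:\,\operatorname{tr}\tilde\rho T\le\epsilon}\operatorname{tr}\tilde\sigma(I-T).$$

In *estimation*, $\theta$ ranges over an open subset of $\mathbb R^p$, and the states are twice continuously differentiable in $\theta$. An estimator is a measurement (POVM) with outcome $\hat\theta\in\mathbb R^p$. The local minimax risk at $\theta_0$ is

$$\mathsf R_{n,r}\triangleq\inf_{\hat\theta}\ \sup_{|\theta-\theta_0|\le r/\sqrt n}\ \max_\pi\ n\,\mathbb E_{\theta,\pi}|\hat\theta-\theta|^2 .$$

### B. Quantum Fisher information

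*Definition 2.1:* Let $\theta$ be scalar, and let a dot denote $\partial/\partial\theta$. For $t\in[0,1]$, put

$$\|Y\|_{\rho,t}^2\triangleq t\operatorname{tr}\rho Y^\dagger Y+(1-t)\operatorname{tr}\rho YY^\dagger,\qquad \mathcal I_t(\rho)\triangleq\sup_{Y\ne0}\frac{|\operatorname{tr}\dot\rho Y|^2}{\|Y\|_{\rho,t}^2}.$$

Then $\mathcal I_{1/2}$ is the usual quantum Fisher information. The Kubo–Mori information is $\int_0^1\mathcal I_t\,dt$, and it gives the curvature of relative entropy:

$$D(\rho_\theta\|\rho_{\theta+\delta})=\frac{\delta^2}2\int_0^1\mathcal I_t(\rho_\theta)\,dt+o(\delta^2).\tag{1}$$

### C. Three facts from complex analysis

Write $\oint$ for the average over the unit circle. A function on $\mathbb C^N$ is *plurisubharmonic* if it is upper semicontinuous and subharmonic on every complex line.

1) *Poletsky's theorem* [20]. Let $w:\mathbb C^N\to[-\infty,\infty)$ be upper semicontinuous. Let $v(x)$ be the infimum of $\oint w(F)$ over maps $F$ holomorphic near the closed unit disc with $F(0)=x$. Then $v$ is plurisubharmonic or identically $-\infty$.

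2) *Equality of hulls* [21, Theorem 4.3.4]. Let $S\subset\mathbb C^N$ be compact and let $v$ be plurisubharmonic on $\mathbb C^N$. If $v(x)>\sup_Sv$, then some polynomial $f$ satisfies $|f(x)|>\max_S|f|$.

3) *Gelfand's formula* [22, Chapters 10–11]. In a commutative unital complex Banach algebra, $\lim_N\|q^N\|^{1/N}=\max_\chi|\chi(q)|$. Here $\chi$ ranges over the nonzero multiplicative linear functionals, all of which have norm at most one.

## III. Main Results

For $X\in M_d$, define

$$u_0(X)\triangleq\sum_k\alpha_k\log\operatorname{tr}\rho_kX^\dagger X,\qquad u_1(X)\triangleq\sum_k\alpha_k\log\operatorname{tr}\sigma_kXX^\dagger .$$

The two orders of multiplication differ. Put $w_\gamma\triangleq\min\{u_0,u_1+\gamma\}$ and

$$\Psi(\gamma)\triangleq\inf_F\oint w_\gamma(F),\tag{2}$$

where $F$ ranges over all polynomials $F(z)=I+A_1z+\dots+A_mz^m$ with coefficients in $M_d$.

*Theorem 3.1 (Error Exponents):* For every $\gamma\in\mathbb R$,

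$$\lim_{n\to\infty}\frac1n\log\mathsf P_n(\gamma)=\Psi(\gamma).$$

Hence tests with errors at most $e^{-nE_0+o(n)}$ and $e^{-nE_1+o(n)}$ exist if and only if $\Psi(E_1-E_0)\le-E_0$. The Chernoff exponent is $-\Psi(0)$.

*Remark 3.1:* The value of (2) is unchanged if we admit all bounded holomorphic $F$ with $F(0)=I$. Indeed, the Fejér means of such an $F$ converge to it boundedly and almost everywhere on the circle, and Fatou's lemma applies. By conformal mapping we may also work on the strip $0<\operatorname{Re}z<1$, with $F(s)=I$ for some $s\in(0,1)$. The average is then taken with harmonic measure, which gives mass $1-s$ to the left edge and $s$ to the right edge. For $K=1$, the curve $\sigma^{(s-z)/2}\rho^{(z-s)/2}$ gives $\Psi(\gamma)\le s\gamma+\log\operatorname{tr}\rho^{1-s}\sigma^s$, the quantum Chernoff bound.

*Remark 3.2:* Formula (2) contains no tensor powers, but the degree of $F$ is unrestricted. Its value can be certified from both sides. Each $F$ gives an upper bound, while Lemma 4.2 below and the subharmonicity of $\log|q(F)|$ give

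$$\Psi(\gamma)=\sup_q\inf_{X\ne0}\Big[w_\gamma(X)-\frac{2}{\deg q}\log|q(X)|\Big].$$

Here $q$ ranges over nonconstant homogeneous polynomials on $M_d$ with $q(I)=1$.

*Theorem 3.2 (Stein Exponent):* For every $\epsilon\in(0,1)$,

$$\lim_{n\to\infty}-\frac1n\log\beta_n(\epsilon)=E^*\triangleq\sup\{\gamma:\Psi(\gamma)<0\}.$$

Moreover, $E^*$ is unchanged when every $\rho_k$ is replaced by $\bar\rho$.

*Corollary 3.1 (A Closed Form):* If $\bar\rho=I/d$, then

$$E^*=\sup_{G\succ0}\Big[\frac1d\log\det G-\sum_k\alpha_k\log\operatorname{tr}\sigma_kG\Big].$$

The remaining results are expressed through the within-group covariance

$$V(X,Y)\triangleq\sum_k\alpha_k\big[\operatorname{tr}\rho_kX^\dagger Y-\overline{\operatorname{tr}\rho_kX}\,\operatorname{tr}\rho_kY\big],\qquad V(X)\triangleq V(X,X),$$

where $\rho_k=\rho_{k;\theta}$. For scalar $\theta$, set

$$J_t\triangleq\sup_{X\notin\mathbb CI}\frac{|\operatorname{tr}\dot{\bar\rho}X|^2}{tV(X)+(1-t)V(X^\dagger)},\qquad J_t^{\rm lab}\triangleq\sum_k\alpha_k\mathcal I_t(\rho_k).$$

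The second quantity is the information per source when the labels are known.

*Theorem 3.3 (Fisher Information):* For all group sizes and all $t\in[0,1]$, with $\alpha_k$ taken to be $n_k/n$,

$$nJ_t\le\mathcal I_t(\tilde\rho_\theta)\le nJ_t+K\lambda^{-2}\big(J_t^{\rm lab}-J_t\big).$$

*Theorem 3.4 (Curvature of the Stein Exponent):* For testing $\theta$ against $\theta+\delta$,

$$E^*=\frac{\delta^2}{2}\int_0^1J_t\,dt+o(\delta^2).$$

*Theorem 3.5 (Optimal Estimation Error):* Suppose $\partial_1\bar\rho,\dots,\partial_p\bar\rho$ are linearly independent at $\theta_0$. Let $H$ be the infimum of $\operatorname{tr}B$ over real symmetric $p\times p$ matrices $B$ and Hermitian $X_1,\dots,X_p\in M_d$ such that, at $\theta_0$,

$$\operatorname{tr}(\partial_a\bar\rho\,X_b)=\delta_{ab},\qquad B\succeq[V(X_a,X_b)]_{a,b}.\tag{3}$$

Then

$$\lim_{r\to\infty}\liminf_{n\to\infty}\mathsf R_{n,r}=\lim_{r\to\infty}\limsup_{n\to\infty}\mathsf R_{n,r}=H.$$

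For $p=1$, splitting $X$ into Hermitian and anti-Hermitian parts shows that $H=1/J_{1/2}$.

*Remark 3.3:* For classical distributions $P_{k;\theta}$ with mixture $M_\theta$, every $J_t$ equals

$$\sup_f\frac{\big(\sum_x\dot M_\theta(x)f(x)\big)^2}{\sum_k\alpha_k\operatorname{Var}_{P_{k;\theta}}f}.$$

This is in general larger than the Fisher information of $M_\theta$, which is the constant stated in [1, Theorem 3.2]. The minimizer in equation (10) of [1] need not satisfy the constraint $\sum_xf_0(x)=0$. For the sources $\mathrm{Ber}(\theta)$ and $\mathrm{Ber}(1-\theta)$ considered there, the correct value is $(1-2\alpha)^2/(\theta(1-\theta))$.

A toy example shows what changes when the states do not commute. Take two equal groups of qubits,

$$\rho_{\pm;\theta}=\frac12\begin{pmatrix}1\pm b&\theta\\ \theta&1\mp b\end{pmatrix},\qquad0<b<1,$$

and work at $\theta=0$. A matrix with Pauli coordinates $x\in\mathbb C^3$ has $V(X)=V(X^\dagger)=|x|^2-b^2|x_3|^2$ and $\operatorname{tr}\dot{\bar\rho}X=x_1$. So $J_t=1$ for all $t$. Also $J_{1/2}^{\rm lab}=1$, so anonymity costs nothing in estimation.

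For detection, Theorem 3.4 gives $E^*\sim\delta^2/2$. The direct analogue of the classical exponent in [2] is

$$\min\Big\{\sum_k\alpha_kD(\tau_k\|\sigma_k):\sum_k\alpha_k\tau_k=\bar\rho\Big\}.$$

At $\rho_{\pm;0}$ the Kubo–Mori metric is diagonal in Bloch coordinates, with weight $\operatorname{artanh}(b)/b$ in the direction of $\theta$. Hence this minimum, like the exponent with known labels, is asymptotic to $\delta^2\operatorname{artanh}(b)/(2b)$. Its ratio to the true exponent is unbounded as $b\to1$.

## IV. Error Exponents

We use the following elementary properties:

$$w_\gamma(cX)=w_\gamma(X)+\log|c|^2,\qquad \lambda\|X\|_F^2\le\operatorname{tr}\rho_kX^\dagger X\le\|X\|_F^2.\tag{4}$$

The same bounds hold for $\operatorname{tr}\sigma_kXX^\dagger$. Thus $w_\gamma-\log\|X\|_F^2$ is bounded, and $\Psi$ is finite because $\log\|F\|_F^2$ is subharmonic. Also, replacing $\alpha$ by another probability vector $\alpha'$ changes $u_0$, $u_1$ and $\Psi$ by at most $\|\alpha-\alpha'\|_1\log(1/\lambda)$.

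*Lemma 4.1 (From Splittings to Tests):* If $X+Z=I$, there is a projection $T$ with $T\preceq5X^\dagger X$ and $I-T\preceq4ZZ^\dagger$.

*Lemma 4.2 (Separating Polynomial):* If $\psi<\Psi(\gamma)$, there is a nonconstant homogeneous polynomial $q$ on $M_d$ with $q(I)=1$ and $|q|\le1$ on $\{w_\gamma\le\psi\}$.

For the next lemma, let $\alpha$ be rational with common denominator $m$. Consider only multiples $n$ of $m$, with $n_k=n\alpha_k$. Give $\mathcal A_n$ the two Hilbert norms

$$\|Y\|_0^2=\operatorname{tr}\tilde\rho\,Y^\dagger Y,\qquad\|Y\|_1^2=\operatorname{tr}\tilde\sigma\,YY^\dagger .$$

The space $\mathcal P_n$ of homogeneous polynomials of degree $n$ on $M_d$ is dual to $\mathcal A_n$, through $\langle f,X^{\otimes n}\rangle=f(X)$. Denote the dual norms by $\|f\|_0^*$ and $\|f\|_1^*$.

*Lemma 4.3 (Norms of Powers):* Let $D$ be a positive multiple of $m$ and let $q\in\mathcal P_D$. For $j=0,1$,

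$$\lim_{N\to\infty}\big(\|q^N\|_j^*\big)^{1/N}\le\max\{|q(X)|:u_j(X)\le0\}.$$

*Lemma 4.4:* For each $\zeta\in(0,1/2)$ there is $c>0$ with the following property. For all large $n$, some real polynomial $f$ of degree at most $\zeta n$ satisfies $f(0)=1$ and $|f(j)|\le e^{-cn}$ for $j=1,\dots,n$.

The four lemmas and Corollary 3.1 are proved in the Appendix.

*Proof of Theorem 3.1:*

*Part 1 (From a Curve to a Test):* Let $\psi>\Psi(\gamma)$, and choose $F$ with $\oint w_\gamma(F)<\psi$. The function $w_\gamma(F)$ is continuous from the circle to $[-\infty,\infty)$. It therefore lies below a real trigonometric polynomial of mean $\psi$. Write this polynomial as $\psi-2\operatorname{Re}g$, where $g$ is a polynomial in $z$ with $g(0)=0$.

By (4), the entire function $G=e^gF$ satisfies $G(0)=I$ and $w_\gamma(G)\le\psi$ on the circle. Let $C_0$ be the part of the circle where $u_0(G)\le\psi$. On its complement $C_1$ we have $u_1(G)\le\psi-\gamma$. Define

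$$X=\oint\mathbb 1_{C_0}\,G^{\otimes n},\qquad Z=\oint\mathbb 1_{C_1}\,G^{\otimes n}.$$

Cauchy's formula gives $X+Z=G(0)^{\otimes n}=I$. By convexity of the squared norm and by (4),

$$\operatorname{tr}\tilde\rho X^\dagger X\le\oint\mathbb 1_{C_0}\prod_k(\operatorname{tr}\rho_kG^\dagger G)^{n_k}\le e^{n\psi+o(n)}.$$

Likewise $\operatorname{tr}\tilde\sigma ZZ^\dagger\le e^{n(\psi-\gamma)+o(n)}$. Lemma 4.1 now gives $\mathsf P_n(\gamma)\le e^{n\psi+o(n)}$.

*Part 2 (Converse for Exact Proportions):* Let $\alpha$ be rational and let $\psi<\Psi(\gamma)$. Take $q$ from Lemma 4.2. After replacing $q$ by a power, its degree $D$ is a multiple of $m$. By homogeneity,

$$|q|\le e^{-D\psi/2}\ \text{ on }\{u_0\le0\},\qquad|q|\le e^{D(\gamma-\psi)/2}\ \text{ on }\{u_1\le0\}.$$

Let $n=ND$ and $n_k=n\alpha_k$, and let $T$ be any symmetric test. Since $T^2\preceq T$ and $(I-T)^2\preceq I-T$, Lemma 4.3 gives

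$$\begin{aligned}1=\langle q^N,I\rangle&\le\|q^N\|_0^*\,\|T\|_0+\|q^N\|_1^*\,\|I-T\|_1\\&\le e^{-n\psi/2+o(n)}\Big(\sqrt{\operatorname{tr}\tilde\rho T}+\sqrt{e^{n\gamma}\operatorname{tr}\tilde\sigma(I-T)}\Big).\end{aligned}$$

Hence $\mathsf P_n(\gamma)\ge e^{n\psi-o(n)}$ for these $n$.

*Part 3 (General Group Sizes):* Fix a small $\eta>0$. Choose a positive rational probability vector $\alpha'$ with $\|\alpha-\alpha'\|_1\le\eta$ and $(1-\eta)\alpha'_k<\alpha_k$ for all $k$. Part 2 applies to $\alpha'$ with some $\psi=\Psi(\gamma)-O(\eta)$ and some degree $D$. Let $n'$ be the largest multiple of $D$ not exceeding $(1-\eta)n$. For large $n$, we have $n'\alpha_k'\le n_k$ for every $k$.

Under both hypotheses, each of the $n-n'$ surplus states dominates $\lambda I/d$. The normalized partial trace of a symmetric test over these systems is a symmetric test on $n'$ systems. Therefore

$$\mathsf P_n(\gamma)\ge(\lambda e^{-|\gamma|})^{n-n'}e^{n'\psi-o(n)}.$$

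Letting $\eta\to0$ proves the limit. Finally, the pair $(E_0,E_1)$ is achievable exactly when $\mathsf P_n(E_1-E_0)\le e^{-nE_0+o(n)}$. ■

*Proof of Theorem 3.2:* If $\Psi(\gamma)<0$, the tests attaining $\mathsf P_n(\gamma)$ have vanishing first error, and their second error is eventually at most $e^{-n\gamma}$. So the lower limit is at least $E^*$.

Let $\bar\Psi$ and $\bar E^*$ be defined with every $\rho_k$ replaced by $\bar\rho$. Concavity of the logarithm gives $\Psi\le\bar\Psi$, so $\bar E^*\le E^*$. It remains to bound the upper limit by $\bar E^*$.

Suppose that along a subsequence there are symmetric operators $0\preceq S\preceq I$ with

$$\operatorname{tr}\tilde\rho S\ge1-\epsilon,\qquad\operatorname{tr}\tilde\sigma S\le e^{-nE}.$$

We show that $\bar\Psi(\gamma)<0$ for every $\gamma<E$.

*Part 1 (Reducing the First Error):* Expand $\bar\rho^{\otimes n}$ and keep only the terms with group sizes $(n_k)$. Their total weight is $e^{-o(n)}$, so $\bar\rho^{\otimes n}\succeq e^{-o(n)}\tilde\rho$. Hence $s\triangleq\operatorname{tr}\bar\rho^{\otimes n}S\ge e^{-o(n)}$.

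Let $\mathcal E_i$ act on the $i$th tensor factor by $X\mapsto(\operatorname{tr}\bar\rho X)I$. These maps are commuting orthogonal projections for the inner product $\operatorname{tr}\bar\rho^{\otimes n}X^\dagger Y$. So $\mathcal L=\sum_i(\mathrm{id}-\mathcal E_i)$ has spectrum in $\{0,\dots,n\}$, and the projection of $S$ onto its kernel is $sI$. With $f$ from Lemma 4.4, put

$$Z=s^{-1}f(\mathcal L)S,\qquad X=I-Z.$$

Then $\operatorname{tr}\bar\rho^{\otimes n}X^\dagger X\le s^{-2}e^{-2cn}$, which is exponentially small.

*Part 2 (Controlling the Second Error):* The function $y\mapsto f\big(\sum_i(1-y_i)/2\big)$ is bounded by one on $\{\pm1\}^n$. Its multilinear expansion has degree at most $\zeta n$, and its coefficients satisfy $|c_A|\le1$. Substituting the commuting involutions $2\mathcal E_i-\mathrm{id}$ gives

$$f(\mathcal L)=\sum_{|A|\le\zeta n}c_A\prod_{i\in A}(2\mathcal E_i-\mathrm{id}).$$

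The norm $(\operatorname{tr}\boldsymbol\sigma YY^\dagger)^{1/2}$ is a Hilbert tensor product norm. Since $|\operatorname{tr}\bar\rho Y|\le\|Y\|_F$ on $M_d$, each factor $2\mathcal E_i-\mathrm{id}$ has operator norm at most $3/\sqrt\lambda$ for it. The operator $Z$ is symmetric. With $h_b$ the binary entropy, we obtain

$$\operatorname{tr}\tilde\sigma ZZ^\dagger\le s^{-2}e^{2nh_b(\zeta)}(9/\lambda)^{\zeta n}e^{-nE}.$$

Given $\gamma<E$, choose $\zeta$ so small that $e^{n\gamma}$ times this bound decays exponentially. Lemma 4.1, together with Theorem 3.1 for the null $\bar\rho^{\otimes n}$, gives $\bar\Psi(\gamma)<0$. ■

## V. Fisher Information and Estimation Error

The lower bounds on estimation error rest on one lemma.

*Lemma 5.1 (One-Body Components Nearly Agree):* Let $Y\in\mathcal A_n$ satisfy $\operatorname{tr}\tilde\rho Y=0$. Let $Y_k\in M_d$ be obtained by keeping one system of group $k$ and taking the expectation of $Y$ over all the others. Put $\Delta_k=Y_1-(\operatorname{tr}\rho_kY_1)I-Y_k$. Then, for any parameter derivative $\partial$ and any $t\in[0,1]$,

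$$\operatorname{tr}(\partial\tilde\rho\,Y)=\sum_kn_k\operatorname{tr}(\partial\rho_k\,Y_k),\tag{5}$$

$$\|Y\|_{\tilde\rho,t}^2\ge\sum_kn_k\|Y_k\|_{\rho_k,t}^2+\lambda^2n_1\sum_kn_k\|\Delta_k\|_F^2.\tag{6}$$

*Proof:* Since $Y$ is symmetric, we may replace $\tilde\rho$ by $\boldsymbol\rho$. Then (5) is the product rule.

The single-system expectations are commuting orthogonal projections for $\|\cdot\|_{\boldsymbol\rho,t}$. They split $Y$ into orthogonal components indexed by subsets of the systems. The singleton components are the $Y_k$. For $k\ne1$, each of the $n_1n_k$ pairs consisting of a system in group $k$ and a system in group $1$ has the same component $R_k$. Thus

$$\|Y\|^2_{\boldsymbol\rho,t}\ge\sum_kn_k\|Y_k\|_{\rho_k,t}^2+\lambda^2n_1\sum_{k\ne1}n_k\|R_k\|_F^2.$$

Taking the expectation over all systems outside such a pair leaves

$$Y_k\otimes I+I\otimes Y_1+R_k.$$

This operator is invariant under swapping its two factors, because $Y$ is symmetric. Applying $\operatorname{tr}(\rho_k\,\cdot)$ to the first factor gives $Y_1$. Applying it to the second factor must give the same result, so

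$$\Delta_k=\big(\mathrm{id}\otimes\operatorname{tr}(\rho_k\,\cdot)\big)R_k.$$

Hence $\|\Delta_k\|_F\le\|R_k\|_F$. As $\Delta_1=0$, inequality (6) follows. ■

*Proof of Theorem 3.3:* For the lower bound, use $Y=\sum_iX^{(i)}-n(\operatorname{tr}\bar\rho X)I$ in Definition 2.1, where $X^{(i)}$ denotes $X$ acting on system $i$.

For the upper bound, we may symmetrize and center $Y$. This preserves $\operatorname{tr}\dot{\tilde\rho}Y$ and does not increase the norm. Number the groups so that $n_1\ge n/K$.

Consider the Hilbert space of tuples $y=(y_k)$ with $\operatorname{tr}\rho_ky_k=0$ and $\|y\|^2=\sum_k\alpha_k\|y_k\|_{\rho_k,t}^2$. The functional $y\mapsto\sum_k\alpha_k\operatorname{tr}\dot\rho_ky_k$ has squared norm $J_t^{\rm lab}$. On the subspace

$$\mathcal G=\{(X-(\operatorname{tr}\rho_kX)I)_k:X\in M_d\}$$

its squared norm is $J_t$. On $\mathcal G^\perp$ its squared norm is therefore $J_t^{\rm lab}-J_t$.

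Take $y=(Y_k)$, and let $\varepsilon$ be its distance from $\mathcal G$. Then $\varepsilon^2\le\sum_k\alpha_k\|\Delta_k\|_F^2$. Lemma 5.1 gives

$$|\operatorname{tr}\dot{\tilde\rho}Y|\le n\sqrt{J_t}\,\|y\|+n\sqrt{J_t^{\rm lab}-J_t}\;\varepsilon,\qquad\|Y\|_{\tilde\rho,t}^2\ge n\|y\|^2+\lambda^2n_1n\,\varepsilon^2.$$

The Cauchy–Schwarz inequality finishes the proof. ■

*Proof of Theorem 3.4:*

*Part 1 (Upper Bound):* Data processing gives $D(\tilde\rho\|\tilde\sigma)\ge-(1-\epsilon)\log\beta_n(\epsilon)-\log2$. Letting $n\to\infty$ and then $\epsilon\to0$ yields $E^*\le\liminf_nD(\tilde\rho\|\tilde\sigma)/n$.

Fix a large $m$, and put $m_k=\lfloor m\alpha_k\rfloor$ and $m'=\sum_km_k$. Divide the sources into as many blocks of composition $(m_k)$ as possible. Asymptotically, a fraction at most $K/m$ is left over. Shuffling each block and then shuffling all systems produces the anonymous state. Let $D_m$ be the divergence between the two shuffled states of one block. By data processing and additivity,

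$$E^*\le\frac{D_m}{m'}+\frac Km\max_kD(\rho_k\|\sigma_k).$$

Divide by $\delta^2$, let $\delta\to0$, and apply (1) and Theorem 3.3. Then let $m\to\infty$. Since $J_t$ is jointly continuous in $t$ and $\alpha$, we get $\limsup E^*/\delta^2\le\frac12\int_0^1J_t\,dt$.

*Part 2 (Local Expansion):* Let $g(X)=\sum_k\alpha_k\log|\operatorname{tr}\rho_kX|^2$. Near $I$, this is the real part of a holomorphic function, and $g(I)=0$. For $X=I+\delta f$, uniformly over bounded $f\in M_d$,

$$\begin{aligned}u_0(X)&=g(X)+\delta^2V(f)+O(|\delta|^3),\\u_1(X)&=g(X)+\delta^2\big[V(f^\dagger)+2\operatorname{Re}\operatorname{tr}\dot{\bar\rho}f\big]+O(|\delta|^3).\end{aligned}$$

To see this, write each second moment as a squared mean plus a variance, and use $\operatorname{tr}\sigma_kX=\operatorname{tr}\rho_kX+\delta^2\operatorname{tr}\dot\rho_kf+O(|\delta|^3)$.

Both $V(f)$ and $V(f^\dagger)$ are positive definite Hermitian forms on traceless matrices. Choose linear coordinates $f_j$ on that space in which

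$$V(f)=\sum_ja_j|f_j|^2,\qquad V(f^\dagger)=\sum_jb_j|f_j|^2,\qquad\operatorname{tr}\dot{\bar\rho}f=\sum_jc_jf_j,$$

with $c_j$ real. Then $J_t=\sum_jc_j^2/(ta_j+(1-t)b_j)$. If $a_j=b_j$, increase $a_j$ slightly. This preserves the upper bounds below, and the increase is sent to zero at the end.

*Part 3 (An Explicit Curve):* On the strip of Remark 3.1, take $F=I+\delta f$ with

$$f_j(z)=\kappa_j\big[(a_j/b_j)^{(z-s)/2}-1\big],\qquad\kappa_j=\frac{c_j}{b_j-a_j}.$$

Expanding the squares gives

$$\begin{aligned}a_j|f_j|^2&=\kappa_j^2(a_j^{1-s}b_j^s-a_j)-2a_j\kappa_j\operatorname{Re}f_j&&\text{on the left edge},\\b_j|f_j|^2+2c_j\operatorname{Re}f_j&=\kappa_j^2(a_j^{1-s}b_j^s-b_j)-2a_j\kappa_j\operatorname{Re}f_j&&\text{on the right edge}.\end{aligned}$$

Bound $w_\gamma$ by $u_0$ on the left edge and by $u_1+\gamma$ on the right edge. The functions $g(F)$ and $\operatorname{Re}f_j$ are bounded and harmonic, and they vanish at $s$. They therefore average to zero, and

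$$\Psi(\gamma)\le s\gamma-\delta^2\sum_j\kappa_j^2\big[(1-s)a_j+sb_j-a_j^{1-s}b_j^s\big]+O(|\delta|^3).$$

Apply the definition of $E^*$, let $\delta\to0$, and then let $s\to0$. This gives

$$\liminf_{\delta\to0}\frac{E^*}{\delta^2}\ge\sum_j\kappa_j^2\Big[b_j-a_j-a_j\log\frac{b_j}{a_j}\Big]=\int_0^1(1-t)J_t\,dt.$$

The substitution $X\mapsto X^\dagger$ shows that $J_t=J_{1-t}$. So the last integral is $\frac12\int_0^1J_t\,dt$. ■

*Proof of Theorem 3.5:* Write $\theta=\theta_0+h/\sqrt n$ and $\hat h=\sqrt n(\hat\theta-\theta_0)$. Projecting $\hat h$ onto the ball $|h|\le r$ cannot increase the risk, so we may assume it lies there.

*Part 1 (Converse):* Let $R$ be a finite number exceeding $\lim_r\liminf_n\mathsf R_{n,r}$. For each $r$, and for infinitely many $n$, some symmetric POVM $M$ has risk at most $R$ on the ball. Let $B_h$ be the covariance matrix of $\hat h$, so that $\operatorname{tr}B_h\le R$. Define the symmetric Hermitian operators

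$$Y_a=\int(\hat h_a-\mathbb E_h\hat h_a)\,dM.$$

For any bounded complex function $\phi$ we have $\int|\phi|^2dM\succeq(\int\phi\,dM)^\dagger\int\phi\,dM$. Hence

$$c^\dagger B_hc\ge\Big\|\sum_ac_aY_a\Big\|_{\tilde\rho_\theta,1}^2\qquad\text{for all }c\in\mathbb C^p.\tag{7}$$

Apply Lemma 5.1 at $\theta$, and set $X_a(h)=\sqrt n\,(Y_a)_1$. By (6) and (7), these Hermitian matrices are bounded for large $n$ by a constant independent of $r$, and

$$\sqrt n\,(Y_a)_k=X_a(h)-\big(\operatorname{tr}\rho_{k;\theta}X_a(h)\big)I+O(n^{-1/2}).$$

Substituting into (5)–(7) gives, uniformly on the ball,

$$B_h\succeq[V(X_a(h),X_b(h))]_{a,b}-o(1)I,\qquad\frac{\partial}{\partial h_a}\mathbb E_h\hat h_b=\operatorname{tr}\big(\partial_a\bar\rho\,X_b(h)\big)+o(1).$$

Here $V$ and $\partial_a\bar\rho$ are evaluated at $\theta_0$.

Fix a smooth probability density $\nu$ supported in the unit ball. Average $B_h$ and $X_a(h)$ against $r^{-p}\nu(h/r)$, and call the results $B$ and $X_a$. The first relation survives averaging because $V(\cdot)$ is convex. The bias of $\hat h$ is at most $\sqrt R$, so integration by parts in the second relation gives

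$$\operatorname{tr}(\partial_a\bar\rho\,X_b)=\delta_{ab}+O(1/r)+o(1).$$

Take convergent subsequences, first as $n\to\infty$ and then as $r\to\infty$. The limit satisfies (3) with $\operatorname{tr}B\le R$. Thus $H\le R$.

*Part 2 (The Measurement):* Let $B$ and $X_1,\dots,X_p$ satisfy (3). Choose vectors $v_a\in\mathbb C^{p+1}$, orthogonal to a unit vector $|0\rangle$, with $\langle v_a|v_b\rangle=B_{ab}-V(X_a,X_b)$. Attach an ancilla in state $|0\rangle$ to each system, and put

$$\hat X_a=X_a\otimes I+I\otimes\big(|v_a\rangle\langle0|+|0\rangle\langle v_a|\big).$$

At $\theta_0$, the within-group covariance matrix of the $\hat X_a$ is the real matrix $B$. Define

$$G_a=\frac1{\sqrt n}\Big(\sum_i\hat X_a^{(i)}-\sum_kn_k(\operatorname{tr}\rho_{k;\theta_0}X_a)I\Big).$$

Let $\varphi$ be the square root of the $N(0,\eta^2)$ density. Measure with Kraus operators $\varphi(x_p-G_p)\cdots\varphi(x_1-G_1)$, where $x\in\mathbb R^p$. This measurement is symmetric.

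*Part 3 (The Law of the Outcome):* For Hermitian $G$ and any operator $O$, a Gaussian integration in the eigenbasis of $G$ gives

$$\int e^{iux}\varphi(x-G)\,O\,\varphi(x-G)\,dx=e^{-\eta^2u^2/2}\,\mathbb E\big[e^{i(u/2+\xi)G}\,O\,e^{i(u/2-\xi)G}\big],$$

where $\xi\sim N(0,1/(4\eta^2))$. Apply this identity $p$ times. The characteristic function of $x$ at $u\in\mathbb R^p$ becomes $e^{-\eta^2|u|^2/2}$ times a Gaussian average of expectations of ordered products $\prod_{j=1}^{2p}e^{it_jG_{a_j}}$. In each product, the two coefficients of $G_a$ sum to $u_a$.

Each such expectation factors over the sources. Suppose the local parameter is $h_n\to h$. Expanding each factor to second order shows that the expectation tends to

$$\exp\Big(iu\cdot h-\frac12\sum_jt_j^2B_{a_ja_j}-\sum_{j<l}t_jt_lB_{a_ja_l}\Big)=\exp\Big(iu\cdot h-\frac12u^{\mathsf T}Bu\Big).$$

The equality uses the symmetry of $B$. By dominated convergence, $x$ converges in law to $N(h,B+\eta^2I)$.

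Let $\hat h$ be the projection of $x$ onto the ball. The loss is then bounded and continuous, and the convergence holds along every convergent sequence $h_n$ in the ball. Hence $\limsup_n\mathsf R_{n,r}\le\operatorname{tr}B+p\eta^2$. Let $\eta\to0$ and minimize over (3). ■

## References

[1] W.-N. Chen and I-H. Wang, "On the price of source anonymity in heterogeneous parametric point estimation," *IEEE International Symposium on Information Theory*, 2019.

[2] W.-N. Chen and I-H. Wang, "Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity," *arXiv:1805.03554*, 2018.

[3] A. Shvets, "Fixed-composition shuffle asymptotics in the full-support Gaussian regime," *arXiv:2602.09029*, 2026.

[4] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," *arXiv:2408.09341*, 2024.

[5] F. Hiai and D. Petz, "The proper formula for relative entropy and its asymptotics in quantum probability," *Communications in Mathematical Physics*, 1991.

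[6] T. Ogawa and H. Nagaoka, "Strong converse and Stein's lemma in quantum hypothesis testing," *IEEE Transactions on Information Theory*, 2000.

[7] K. M. R. Audenaert, M. Nussbaum, A. Szkoła, and F. Verstraete, "Asymptotic error rates in quantum hypothesis testing," *Communications in Mathematical Physics*, 2008.

[8] M. Berta, F. G. S. L. Brandão, and C. Hirche, "On composite quantum hypothesis testing," *Communications in Mathematical Physics*, 2021.

[9] M. Mosonyi, Z. Szilágyi, and M. Weiner, "On the error exponents of binary state discrimination with composite hypotheses," *IEEE Transactions on Information Theory*, 2022.

[10] M. Hayashi and H. Yamasaki, "The generalized quantum Stein's lemma and the second law of quantum resource theories," *Nature Physics*, 2025.

[11] L. Lami, "A solution of the generalized quantum Stein's lemma," *IEEE Transactions on Information Theory*, 2025.

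[12] K. Fang and M. Hayashi, "Error exponents of quantum state discrimination with composite correlated hypotheses," arXiv preprint, 2025.

[13] S. Sreekumar, C. Hirche, H.-C. Cheng, and M. Berta, "Distributed quantum hypothesis testing under zero-rate communication constraints," arXiv preprint, 2024.

[14] A. S. Holevo, *Probabilistic and Statistical Aspects of Quantum Theory*. North-Holland, 1982.

[15] R. D. Gill and M. Guţă, "On asymptotic quantum statistical inference," *arXiv:1112.2078*, 2011.

[16] H. Kosaki, "Interpolation theory and the Wigner–Yanase–Dyson–Lieb concavity," *Communications in Mathematical Physics*, 1982.

[17] S. Finski, "Submultiplicative norms and filtrations on section rings," arXiv preprint, 2022.

[18] J. Kahn, N. Linial, and A. Samorodnitsky, "Inclusion-exclusion: Exact and approximate," *Combinatorica*, 1996.

[19] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Annals of Mathematical Statistics*, 1948.

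[20] E. A. Poletsky, "Plurisubharmonic functions as solutions of variational problems," *Proceedings of Symposia in Pure Mathematics*, vol. 52, part 1, 1991.

[21] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[22] W. Rudin, *Functional Analysis*, 2nd ed. McGraw-Hill, 1991.

## Appendix

### A. Proof of Lemma 4.1

Let $P$ be the spectral projection of $X^\dagger X$ for $[0,1/4]$, and let $I-T$ project onto the range of $ZP$. For $v$ in the range of $P$,

$$\|Zv\|\ge\|v\|-\|Xv\|\ge\|v\|/2.$$

So the nonzero singular values of $ZP$ are at least $1/2$, and $ZZ^\dagger\succeq ZPZ^\dagger\succeq(I-T)/4$.

Next, $TZP=0$ gives $TP=TXP$. For any $v$, the vectors $XPv$ and $X(I-P)v$ are orthogonal. Therefore

$$\|Tv\|\le\|XPv\|+\|(I-P)v\|\le\|XPv\|+2\|X(I-P)v\|\le\sqrt5\,\|Xv\|.\qquad\blacksquare$$

### B. Proof of Lemma 4.2

By (4), the set $S=\{w_\gamma\le\psi\}$ is compact and invariant under multiplication by scalars of modulus one. Apply Poletsky's theorem to $w_\gamma$. By Remark 3.1, it gives a plurisubharmonic $v\le w_\gamma$ with

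$$v(I)=\Psi(\gamma)>\psi\ge\sup_Sv.$$

By the equality of hulls, some polynomial $f$ has $|f|\le1$ on $S$ and $|f(I)|>1$.

The homogeneous parts of $f^N$ are the Fourier coefficients of $\phi\mapsto f(e^{i\phi}X)^N$, so each is bounded by one on $S$. At $I$, one of them has modulus at least $|f(I)|^N/(N\deg f+1)$. This exceeds one for large $N$, so that part is not constant. Divide it by its value at $I$ to obtain $q$. ■

### C. Proof of Lemma 4.3

We treat $j=0$; the other case is identical. We have $\mathcal A_{n+n'}\subset\mathcal A_n\otimes\mathcal A_{n'}$. This inclusion is isometric for the Hilbert tensor norm. Indeed, if $Y$ is symmetric then so is $Y^\dagger Y$, and its expectation is the same for every ordering of the sources. The functional associated with a product $fg$ is the restriction of $f\otimes g$. Hence

$$\|fg\|_0^*\le\|f\|_0^*\,\|g\|_0^*.$$

The $\ell^1$ direct sum of $\mathcal P_0=\mathbb C,\ \mathcal P_m,\ \mathcal P_{2m},\dots$ is therefore a commutative unital Banach algebra. By Gelfand's formula, the limit in the lemma equals $|\chi(q)|$ for some multiplicative functional $\chi$.

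We claim that, on polynomials, $\chi$ is evaluation at a matrix $X$. The $m$th powers of linear forms span $\mathcal P_m$. If $\chi$ vanishes on all of them, take $X=0$. Otherwise choose a linear form $\ell$ and a number $c\ne0$ with $\chi(\ell^m)=c^m$. Writing $x_{ab}$ for the coordinate functions, set

$$X_{ab}=\chi(x_{ab}\ell^{m-1})/c^{m-1}.$$

Every monomial $\mu$ of degree $m$ then satisfies

$$\mu(X)=\chi\big(\mu\,\ell^{m(m-1)}\big)/c^{m(m-1)}=\chi(\mu).$$

Products of these monomials span $\mathcal P_{2m},\mathcal P_{3m},\dots$, which proves the claim.

Since $\chi$ has norm at most one, $|f(X)|\le\|f\|_0^*$ for all $f\in\mathcal P_m$. By duality, $e^{mu_0(X)}=\|X^{\otimes m}\|_0^2\le1$. Thus $\chi(q)=q(X)$ with $u_0(X)\le0$. ■

### D. Proof of Lemma 4.4

Choose $\eta\in(0,\zeta/2)$ so small that $h_b(\eta)<\zeta\sqrt\eta$. Put $r=\lfloor\eta n\rfloor$ and $L=\lfloor\zeta n/2\rfloor$. With $C_L$ the Chebyshev polynomial of degree $L$, define

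$$f(x)=\prod_{i=1}^r\Big(1-\frac xi\Big)\cdot\frac{C_L\big(\frac{n+r-2x}{n-r}\big)}{C_L\big(\frac{n+r}{n-r}\big)}.$$

Then $f(0)=1$ and $f(1)=\dots=f(r)=0$. For $r<j\le n$, the product has modulus $\binom{j-1}{r}\le e^{nh_b(\eta)}$, and the numerator has modulus at most one. The denominator is at least

$$\frac12\Big(\frac{\sqrt n+\sqrt r}{\sqrt n-\sqrt r}\Big)^L\ge\frac12e^{2L\sqrt{r/n}}=e^{n\zeta\sqrt\eta-o(n)}.$$

Any positive $c<\zeta\sqrt\eta-h_b(\eta)$ works. ■

### E. Proof of Corollary 3.1

By Theorem 3.2 we may take $\rho_k=I/d$ for all $k$. Let $C$ be the stated supremum. The arithmetic–geometric mean inequality and the definition of $C$ give $w_C(X)\ge\frac2d\log|\det X|$. Since $\log|\det F|$ is subharmonic, $\Psi(C)\ge0$. As $\Psi$ is nondecreasing, $E^*\le C$.

Conversely, fix $G\succ0$ and put $\omega=\sum_k\alpha_k\sigma_k/\operatorname{tr}\sigma_kG$. Concavity of the logarithm gives

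$$u_1(X)\le\log\operatorname{tr}\omega XX^\dagger+\sum_k\alpha_k\log\operatorname{tr}\sigma_kG.$$

For $K=1$, the exponent in Theorem 3.2 is the relative entropy, by the quantum Stein lemma [5], [6]. Applying this to the alternative $\omega/\operatorname{tr}\omega$ and using the last inequality yields

$$E^*\ge-\log d-\frac1d\log\det\omega-\sum_k\alpha_k\log\operatorname{tr}\sigma_kG.$$

Finally, $\operatorname{tr}\omega G=1$ implies $\det(\omega G)^{1/d}\le1/d$. The first two terms on the right therefore sum to at least $\frac1d\log\det G$, and $E^*\ge C$. ■
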